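# Gradient descent learns $n$-gram languages with state space models of near-optimal width

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) can express $n$-gram language models, but this does not show that training finds them, or how many neurons training needs. We prove that online stochastic gradient descent (SGD) on a one-layer ReLU SSM predicts any fixed text within $\epsilon$ per word of any back-off $n$-gram model with $R$ rules, using $\tilde O(R)$ words and $\tilde O(\kappa)$ neurons. Here $\kappa$ is the largest number of rules per word within a sub-vocabulary, and $\kappa\le 3R^{1-1/n}$. The notation $\tilde O$ hides logarithms and factors polynomial in $n$, $1/\epsilon$ and the size of the rule weights. We use one-hot inputs, a random initialization with a nilpotent transition matrix and zero output, and a polynomially large logit multiplier, so training is in the lazy regime. For every set of full-length rules, both bounds are optimal up to the hidden factors, for worst-case weights and data and a small constant $\epsilon$. For ReLU recurrent networks trained in the same way, with $n\ge3$, the optimal worst-case width is $R^{2/3}$ up to such factors. Assuming local pseudorandom generators, no polynomial-time algorithm improves substantially on our width for SSMs, even on some languages that a constant number of neurons can express.

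## 1 Introduction

For many years the standard tool for next-word prediction was a table of $n$-gram counts, smoothed by backing off to shorter contexts (Katz, 1987; Kneser & Ney, 1995). Neural networks have replaced these tables. Among them are recurrent neural networks (RNNs) and state space models, whose recurrence is linear (Gu et al., 2022; Gu & Dao, 2023). A theory of this change should at least explain why a network trained by gradient descent does as well as the table it replaces.

Nandakumar et al. (2025) settled the question of representation. They showed that an $n$-gram model with a set $\mathcal P$ of contexts is approximated arbitrarily well by a one-layer SSM with $|\mathcal P|$ neurons and a nilpotent transition matrix. They left two questions about training open. Does SGD provably learn $n$-gram languages with SSMs and RNNs? Does it need overparametrization to do so?

Text is an awkward input for existing analyses. Contexts can be arbitrarily long, they overlap, and a few words occur in a large share of them. They are far from the well-spread points on which small networks are known to be trainable.

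In this paper we answer both questions, for the training procedure of Definition 3.6. Our contributions are as follows.

- We show that SGD on all weights of an SSM competes with every back-off $n$-gram model on every fixed text, with no assumption on how the text was produced. The width is governed by a combinatorial quantity, the *load* of the rules, which can be polynomially smaller than $|\mathcal P|$.
- We prove that, for each set of full-length rules, the width and the amount of text are optimal in the worst case over weights and data, up to logarithms and factors polynomial in $n$. In this sense SGD needs almost no overparametrization.
- We extend both results to RNNs, where the worst-case exponent of the width becomes $2/3$ for every $n\ge3$.
- We show that the same procedure learns skip-gram rules, and so can need exponentially less text than counting. Under a cryptographic assumption, we also show that overparametrization is unavoidable for certain highly structured languages.

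Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the main results and outlines the proofs. Section 5 gives two consequences, and Section 6 discusses limitations. Full proofs are in Appendix A.

## 2 Related work

**Neural networks and $n$-gram models.** Svete & Cotterell (2024) represent $n$-gram models with transformers, and Nandakumar et al. (2025) do so with SSMs. Both choose the weights by hand. Choi et al. (2026) analyze perturbed gradient descent for one-word contexts and prove a constant prediction gain. Our work treats every order $n$ and reaches the loss of the $n$-gram model to any prescribed accuracy.

**Training recurrent networks.** Allen-Zhu et al. (2019) prove that gradient descent fits a training set with RNNs whose width is polynomial in the number of examples and in their length. Allen-Zhu & Li (2019) prove generalization for a class of smooth targets. Our width does not depend on the length of the contexts, and for fixed $n$ it is sublinear in the number of rules.

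**Learning with little overparametrization.** The closest earlier result is due to Daniely (2020), who shows that SGD on two-layer feedforward networks learns and memorizes at near-optimal size when the inputs are well spread on a sphere. Montanari & Zhong (2022) obtain interpolation results for random inputs. Like these papers, we linearize the network at initialization (Jacot et al., 2018). We take the large output multiplier and mirrored neurons from Chizat et al. (2019), and the regret argument from Zinkevich (2003); see also Cao & Gu (2019). What is new is the treatment of arbitrary text, by balancing rules across words, and the matching lower bound for each rule set.

**Associative memories.** Storing associations as a sum of nearly orthogonal terms is classical (Kohonen, 1972), and Nichani et al. (2025) use it to study factual recall in transformers. We build such a memory inside the derivative of a random SSM. Its trigonometric keys are related to random Fourier features (Rahimi & Recht, 2007).

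## 3 Preliminaries on language modelling

### 3.1 Language models

Fix a vocabulary $\mathcal W$ of $d\ge2$ words and an order $n\ge2$, and put $k=n-1$. Logarithms are natural.

**Definition 3.1.** A *context* $x$ is a finite sequence of at least $k$ words, and $x_j$ denotes its $j$-th word from the end. A *language model* $f$ assigns to each context a distribution $f(x)$ on $\mathcal W$. Its *loss* on an example $(x,y)$, with $y\in\mathcal W$, is $-\log f(x)_y$. A *text* of length $T$ is any sequence of examples $(x^{(t)},y^{(t)})$, $0\le t<T$. ∎

In running text, $x^{(t)}$ is everything that precedes $y^{(t)}$, padded on the left if necessary.

### 3.2 Tables of $n$-gram rules

We write $n$-gram models in log-linear form, as in Rosenfeld (1996).

**Definition 3.2.** A *pattern* is a map $u:S\to\mathcal W$ with $S\subseteq\{1,\dots,k\}$. A context $x$ *matches* $u$ if $x_j=u(j)$ for all $j\in S$. The *reach* of $u$ is $\max(S\cup\{1\})$. The pattern is *contiguous* if $S=\{1,\dots,\ell\}$ for some $\ell\ge1$, and *full-length* if $\ell=k$. All other patterns, including the empty one, are *skip patterns*.

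A *rule* is a pair $r=(u_r,y_r)$ of a pattern and a predicted word. A *table* $\mathcal T$ is a nonempty set $\mathcal R$ of rules with real weights $\theta_r$. It defines the language model
$$f_{\mathcal T}(x)=\operatorname{softmax}z(x),\qquad z_y(x)=\sum_{r\in\mathcal R}\theta_r\,\mathbf 1[y_r=y,\ x\text{ matches }u_r].$$
Its *skip order* is the largest $|S|$ among its skip patterns, or $0$ if there are none. A *back-off table* is a table of skip order $0$. ∎

**Example.** Let $(\mathcal P,f_{ng})$ be an $n$-gram model in the sense of Nandakumar et al. (2025). Take one rule for each $u\in\mathcal P$ and $y$ with $f_{ng}(u)_y>0$, with weight $\log(1+df_{ng}(u)_y/\epsilon)$. Then $f_{\mathcal T}(u)_y\ge f_{ng}(u)_y/(1+\epsilon)$, so the loss increases by at most $\epsilon$.

Katz and Kneser–Ney models are back-off tables exactly. Such a model stores $p(y\mid u)$ for certain pairs. For the other pairs it uses $\beta_u\,p(y\mid u^-)$, where $\beta_u>0$ and $u^-$ drops the oldest word, ending with the uniform distribution. The weight of a stored pair is $\log\big(p(y\mid u)/(\beta_u\,p(y\mid u^-))\big)$. ∎

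**Definition 3.3.** The *load* of $\mathcal R$ is the least integer $\kappa$ such that each rule can be assigned to one of its words, called its *owner*, with no word owning more than $\kappa$ rules. The owner may be a word of the pattern or the predicted word. ∎

**Lemma 3.4.** *Let $\mathcal R(V)$ be the set of rules all of whose words lie in $V\subseteq\mathcal W$. Then*
$$\kappa=\max_{V\neq\varnothing}\big\lceil|\mathcal R(V)|/|V|\big\rceil .$$
*The load is at most the number of distinct patterns. For a back-off table with $R$ rules, it is at most $3R^{1-1/n}$.*

*Proof.* The formula is Hall's marriage theorem, applied with $\kappa$ copies of each word. Assigning each rule to its predicted word gives the second claim. For the third, if $|V|=v$ then
$$|\mathcal R(V)|/v\le\min(R/v,\ nv^{n-1})\le n^{1/n}R^{1-1/n}\le 2R^{1-1/n}.\qquad∎$$

For instance, the template language of Nandakumar et al. (2025) has $|\mathcal P|=145$. Its load is at most 12, as one sees by assigning each 4-gram to its first word that fills a placeholder, if it has one.

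### 3.3 State space language models

We use the architecture of Nandakumar et al. (2025) with a one-hot embedding $w\mapsto e_w$. Let $\sigma$ be the ReLU function, and put $\sigma'(t)=\mathbf 1[t>0]$.

**Definition 3.5.** An SSM of *width* $m$ has weights $p=(A,B,b,C)$, with $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$ and $C\in\mathbb R^{d\times m}$. Starting from $h=0$, it reads each word $w$ by the update $h\leftarrow Ah+Be_w$. Its prediction is $f_p(x)=\operatorname{softmax}F(p,x)$, where
$$F(p,x)=\alpha\,C\,\sigma\Big(b+\sum_{j\ge1}A^{j-1}Be_{x_j}\Big)$$
and $\alpha>0$ is a fixed multiplier. ∎

The multiplier affects training but not expressiveness. Norms of weight vectors are Euclidean.

**Definition 3.6.** Let $m=2Mk$, and index the neurons by $(\pm,i,\ell)$ with $1\le i\le M$ and $1\le\ell\le k$. We call $i$ the *block* and $\ell$ the *level*. Draw independent standard Gaussians $g_{i,\ell,w}$ and $g_{i,\ell,*}$, and independent uniform signs $s_{i,\ell,y}$. The initial weights $p_0$ are as follows.

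- The matrix $A_0$ sends $(\pm,i,\ell)$ to $(\pm,i,\ell+1)$ and sends level $k$ to zero. Thus $A_0^k=0$.
- Neuron $(\pm,i,\ell)$ has input weights $g_{i,\ell,w}/\sqrt M$, bias $g_{i,\ell,*}/\sqrt M$ and output weights $\pm s_{i,\ell,y}/\sqrt M$.

Training updates all entries of $A,B,b,C$ with one step size $\eta$, differentiating through the whole context:
$$p_{t+1}=p_t-\eta\nabla L_t(p_t),\qquad L_t(p)=-\log f_p(x^{(t)})_{y^{(t)}}.\qquad∎$$

The mirrored neurons cancel, so $F(p_0,x)=0$. The initial pre-activation of $(\pm,i,\ell)$ is $X_{i,\ell}(x)/\sqrt M$, where
$$X_{i,\ell}(x)=g_{i,\ell,*}+\sum_{j=1}^{\ell}g_{i,\ell-j+1,x_j}.\tag{1}$$
A neuron of level $\ell$ therefore sees exactly the last $\ell$ words.

## 4 Main results

### 4.1 Statement: overview

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1$, let $R,\kappa,\Theta\ge1$ and $q\ge0$, and put $\Gamma=(n\log(md))^{c(q+1)}$. Suppose that*
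$$m\ge\Gamma\,\frac{\Theta^2\kappa}{\epsilon^2},\qquad T\ge\Gamma\,\frac{\Theta^2R}{\epsilon^2},\qquad\alpha\ge(mT)^c,\qquad\eta=\frac{\epsilon}{\alpha^2\sqrt\Gamma}.$$
*Fix any text of length $T$. Fix any table $\mathcal T$ with at most $R$ rules, load at most $\kappa$, skip order at most $q$ and weights in $[-\Theta,\Theta]$. With probability at least $0.99$ over the initialization,*
$$\frac1T\sum_{t<T}L_t(p_t)\ \le\ \frac1T\sum_{t<T}-\log f_{\mathcal T}(x^{(t)})_{y^{(t)}}+\epsilon .$$

Each word is predicted before the model trains on it. The table may be the best one for the whole text, chosen in hindsight, and the algorithm is not told its rules. Independent examples give a generalization bound.

**Corollary 4.2.** *Keep the hypotheses of Theorem 4.1, but draw the examples independently from any distribution $\mathcal D$. Let $t$ be uniform in $\{0,\dots,T-1\}$. With probability at least $0.98$ over the initialization, the loss of $f_{p_t}$ on a fresh example exceeds that of $f_{\mathcal T}$ by at most $2\epsilon$ in expectation.*

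In particular, suppose the data come from an $n$-gram model with $R$ nonzero probabilities. Then SGD reaches expected Kullback–Leibler divergence $3\epsilon$ with $\tilde O(R)$ examples and $\tilde O(\min(|\mathcal P|,R^{1-1/n}))$ neurons.

The next result shows that the load and the number of rules are the right parameters.

**Theorem 4.3.** *There is an absolute constant $c'>0$ with the following property. Let $\mathcal R$ be any set of $R$ full-length rules with load $\kappa\ge2$, and let $\emptyset$ be a word that occurs in none of them. Consider tables on $\mathcal R$ together with one rule predicting $\emptyset$ from the empty pattern, with weights bounded by $1+\log d$.*

*(a) For some such table and some distribution on contexts, every SSM with $m\log(2m)\le c'\kappa/n$ satisfies*
$$\mathbb E_x\,\mathrm{KL}\big(f_{\mathcal T}(x)\,\|\,f_p(x)\big)\ge1/3200.$$
*This holds for all real weights and all embeddings.*

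*(b) For some distribution on contexts, every learning algorithm that receives at most $R/100$ independent examples has expected divergence at least $1/3200$ for some such table.*

So the width at which SGD learns each table on $\mathcal R$ is close to the width needed just to represent them all. Taking all $n$-grams over a set of words gives $\kappa=R^{1-1/n}$, so that exponent is sharp.

### 4.2 Proof: comparison with a nearby model

We construct a small perturbation of $p_0$ that reproduces the table to first order. We then show that the logits are nearly linear in the weights along the whole trajectory. Since the loss is convex in the logits, SGD competes with the perturbed weights, although it need not converge to them. The next two propositions supply these two steps.

### 4.3 Proofs: on memorization at initialization

**Proposition 4.4.** *Under the hypotheses of Theorem 4.1, with probability at least $0.995$ there is a vector $\Delta$ with $\alpha^2\|\Delta\|^2\le\Gamma^{1/4}\Theta^2R$ such that*
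$$\big|\langle\nabla F_y(p_0,x),\Delta\rangle-z_y(x)\big|\le\epsilon/8\qquad\text{for all contexts }x\text{ and all words }y.$$

Each pattern is given a *key*, a bounded function of the random weights of one block. Up to a negligible error, the key correlates with a neuron's activity only on contexts that match the pattern.

A rule is stored by adding its key to the weights of its owner. These form a row of $C$ for a predicted word, and a column of $B$ for a word of the pattern. A given logit reads the weights of at most $n$ words. So at most $n\kappa$ rules interfere with it, however many rules there are and however often those words occur.

### 4.4 Proofs: on the context window during training

Training destroys the nilpotency of $A$, so the whole context starts to influence the output. The next statement controls this influence for every length. Put $\tau=c_0\sqrt{\log(md)}$, where $c_0$ is a large absolute constant.

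**Proposition 4.5.** *There is a number $1\le G\le(n\log(md))^{O(1)}$ with the following property. Suppose that all Gaussians in the initialization lie in $[-\tau,\tau]$. Fix a context of any length, and replace each ReLU by either the identity or zero. Then each pre-activation, and each logit divided by $\alpha$, is a polynomial in $p$. Its gradient and Hessian have norm at most $G$ whenever $\|p-p_0\|\le1/(20n)$.*

### 4.5 Extensions to recurrent neural networks

An RNN starts from $h=0$, reads a word by $h\leftarrow\sigma(Ah+Be_w+b)$, and has logits $\alpha Ch$. We initialize it to imitate (1). As suggested by Nandakumar et al. (2025), large biases keep some neurons in their linear range.

Let $m=6Mk$. For each $i\le2M$ and $\ell\le k$ there are three neurons: a *carrier* and two *probes* $(\pm,i,\ell)$. All three have input weights $g_{i,\ell,w}/\sqrt M$. If $\ell>1$, all three also receive weight 1 from the carrier at $(i,\ell-1)$. There are no other recurrent weights.

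The carrier has bias $2\tau/\sqrt M$ and output weights zero. The probes have bias $(g_{i,\ell,*}-2\tau(\ell-1))/\sqrt M$ and output weights $\pm s_{i,\ell,y}/\sqrt M$.

**Theorem 4.6.** *Let $n\ge3$.*

*(a) For back-off tables, Theorem 4.1 holds for this RNN with no restriction on the load, if the conditions on $m$ and $\alpha$ are replaced by*
$$m\ge\Gamma\,\Theta^2R^{2/3}/\epsilon^2,\qquad\alpha\ge(mN)^c.$$
*Here $N$ bounds the total length of the $T$ contexts. Corollary 4.2 also holds under such a bound.*

*(b) For every $2\le v<d$ there is a set of $R=v^3$ full-length rules for which the conclusion of Theorem 4.3(a) holds for every RNN with $m\log(2m)\le c'R^{2/3}$.*

The nonlinear recurrence lets the whole older part of a pattern act as a single owner, whose rules are stored in $A$. For fixed $n\ge4$, trained RNNs therefore need polynomially fewer neurons in the worst case than one-layer SSMs with the best possible weights.

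## 5 Consequences: counting and overparametrization

### 5.1 Comparison with count-based models

Skip patterns give the trained SSM a strict advantage over back-off tables.

**Proposition 5.1.** *Let $n\ge3$ and let $x$ be uniform in $\mathcal W^k$. Let the next word equal $x_k$ with probability $1/2$, and be uniform otherwise. In the sense of Corollary 4.2, SGD reaches excess loss $\epsilon$ with $\mathrm{poly}(n,\log d,1/\epsilon)$ neurons and $d\cdot\mathrm{poly}(n,\log d,1/\epsilon)$ examples. A back-off table whose patterns all occur among fewer than $d^{n-2}/2$ observed contexts has excess loss at least $1/16$.*

*Proof.* The source is a table with $d$ rules of weight $\log(d+1)$, load 1 and skip order 1. This gives the first claim.

For the second, at least half of the values of $(x_1,\dots,x_{k-1})$ extend to no full-length pattern of the table. For such a value the prediction ignores $x_k$, so the best prediction is uniform. Its $L_1$ distance from the true distribution is $1-1/d\ge1/2$. By Pinsker's inequality it costs at least $1/8$. ∎

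### 5.2 When overparametrization is required

A particular table may have a representation much narrower than its load suggests. Efficient algorithms cannot in general find it, under the following assumption. It concerns the construction of Goldreich (2000), and we follow Daniely & Vardi (2021) in using it for hardness of learning.

**Assumption 5.2.** For every integer $\mu\ge2$ there are a constant $k$ and a predicate $\varphi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform secret $\xi\in\{0,1\}^v$ and $v^\mu$ independent uniform $k$-tuples $u$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels $\varphi(\xi_{u_1},\dots,\xi_{u_k})$ from independent uniform bits with advantage above $1/3$ for all large $v$. ∎

We regard the labelled tuples as an $n$-gram language with $n=k+1$, over $v$ index words and two label words.

**Proposition 5.3.** *With high probability this language has load at most $2v^{\mu-1}$, so Corollary 4.2 applies at width $\tilde O(v^{\mu-1})$. An SSM with $k2^k$ neurons attains arbitrarily small loss on it. Under Assumption 5.2, no polynomial-time algorithm given the labelled tuples outputs, with probability at least $1/2$ for all large $v$, an SSM with rational weights, width at most $v^{\mu-1}/\log^2v$ and average loss at most $1/10$ on them.*

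## 6 Discussion: limitations and further directions

**Lazy training.** The large multiplier keeps the weights close to their initial values. Our results therefore say nothing about learned word representations, which are an important advantage of neural language models in practice. We do not know whether the same width suffices at ordinary scales.

**The initialization.** Nilpotency provides neurons that see exactly the last $\ell$ words. In our proof, this is what makes the dependence on $n$ polynomial. We have not analyzed dense random transition matrices or low-dimensional embeddings.

**The hidden factors.** We have not optimized the powers of $n$, $\Theta$, $1/\epsilon$ or the logarithms, and we report no experiments. The lower bounds on width concern one-layer models. They count neurons, and we make no claim that the total number of parameters is optimal.

## 7 Conclusion

From a nilpotent random initialization in the lazy regime, SGD makes a one-layer SSM competitive with any back-off $n$-gram model on any fixed text. Up to the stated factors, it needs one example per rule and a width equal to the load. For each set of full-length rules, neither can be improved in the worst case. The same procedure attains the optimal worst-case width for RNNs, up to the same factors.

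## Appendix A

We write $\Pi$ for a deterministic quantity of size $(n\log(md))^{O(q+1)}$, which may change from line to line. The implied constants are absolute. The constant $c$ is chosen last, so that $\Gamma^{1/4}$ exceeds every $\Pi$ that occurs.

The hypotheses imply that $\Gamma$, $1/\epsilon$ and $\log d$ are at most $m$, and that the table has at most $(md)^2$ rules. We choose $c_0$ so that $e^{-\tau^2/2}\le(md)^{-10}$.

Let $E_0$ be the event that all Gaussians in the initialization lie in $[-\tau,\tau]$. There are at most $md$ of them, so $E_0$ fails with probability at most $2(md)^{-9}$. On $E_0$ we have $|X_{i,\ell}(x)|\le n\tau$. Almost surely no $X_{i,\ell}(x)$ is zero, so the gradients at $p_0$ exist.

### A.1 On memorization at initialization

In the first lemma we fix a block and omit its index.

**Lemma A.1.** *Let $\chi\in\{\sigma,\sigma'\}$. There is $Q\le\Pi$ such that every contiguous pattern $u$, and every skip pattern $u$ with $|S|\le q$, has a key $K^\chi_u$ with the following properties. The key is a function of the Gaussians of the block, and $\ell$ denotes the reach of $u$.*

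1. $|K^\chi_u|\le Q$.
2. *For every context $x$,* $\big|\mathbb E[\chi(X_\ell(x))K^\chi_u]-\mathbf 1[x\text{ matches }u]\big|\le Q\sqrt n\,e^{-\tau^2/2}$.
3. *If $u\ne u'$ have the same reach and are both contiguous or both skip patterns, then* $|\mathbb E[K^\chi_uK^\chi_{u'}]|\le Q^2e^{-\tau^2}$.

*Proof.* For a standard Gaussian $g$, put $H(t)=\mathbb E\sin(t|g|)$. Integration by parts gives $H'(t)=\sqrt{2/\pi}-tH(t)$, and hence
$$H(t)=\sqrt{2/\pi}\;e^{-t^2/2}\int_0^te^{s^2/2}\,ds.$$
Thus $H>0$ on $(0,\infty)$, and $H(t)\ge t/3$ on $[0,1]$. As $t\to\infty$ we have $H(t)=\sqrt{2/\pi}\,(t^{-1}+t^{-3}+O(t^{-5}))$, so $H'(t)\sim-\sqrt{2/\pi}\,t^{-2}$. Each $X_\ell(x)$ has variance $v=\ell+1\le n$.

*Contiguous patterns.* Let $U$ be the common value of $X_\ell(x)$ on contexts matching $u$. Define
$$K^{\sigma'}_u=\frac{2\sin(\tau U)}{H(\tau\sqrt v)},\qquad K^{\sigma}_u=\frac{2\cos(\tau U)}{\sqrt v\,H'(\tau\sqrt v)}.$$
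For $c_0$ large, both are $O(\tau^2\sqrt n)$. The denominators are chosen so that $\mathbb E[\chi(U)K^\chi_u]=1$.

Suppose $x$ differs from $u$ in $\delta\ge1$ positions. Then $\operatorname{Cov}(U,X_\ell(x))=v-\delta$, so the variance of $U$ given $X_\ell(x)$ is $\delta(2v-\delta)/v\ge1$. Hence $|\mathbb E[e^{\mathrm i\tau U}\mid X_\ell(x)]|\le e^{-\tau^2/2}$. Since $\mathbb E\,\chi(X_\ell(x))\le\sqrt n$, property 2 follows.

For distinct patterns, $U-U'$ and $U+U'$ both have variance at least 2. The product formulas for sine and cosine then give property 3.

*Skip patterns.* Let $Y_u=\prod_{j\in S}\operatorname{sign}(g_{\ell-j+1,u(j)})$. If necessary, include one more factor $\operatorname{sign}(g_{\ell,*})$, so that the number $\nu$ of factors is odd when $\chi=\sigma'$ and even when $\chi=\sigma$. Distinct patterns of reach $\ell$ give orthogonal products.

If $x$ does not match $u$, then one factor of $Y_u$ is independent of the others and of $X_\ell(x)$. So $\mathbb E[\chi(X_\ell(x))Y_u]=0$.

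If $x$ matches $u$, write $X=X_\ell(x)$. Then $\gamma=\mathbb E[\chi(X)Y_u]$ does not depend on $x$, and
$$\mathbb E[e^{\mathrm itX}Y_u]=(\mathrm iH(t))^\nu e^{-(v-\nu)t^2/2}.$$
For $\nu=0$ we have $\gamma=\sqrt{v/2\pi}$. For $\nu\ge1$ we use
$$\sigma'(X)=\frac12+\frac1\pi\int_0^\infty\frac{\sin tX}{t}\,dt,\qquad\sigma(X)=\frac X2+\frac1\pi\int_0^\infty\frac{1-\cos tX}{t^2}\,dt.$$
The partial integrals are bounded by a constant and by $|X|$ respectively, so we may take expectations inside. We have $\mathbb EY_u=0$, and $\mathbb E[XY_u]=0$ when $\nu$ is even. Therefore
$$|\gamma|=\frac1\pi\int_0^\infty H(t)^\nu e^{-(v-\nu)t^2/2}\,\frac{dt}{t^{a}},$$
with $a=1$ for $\sigma'$ and $a=2$ for $\sigma$. Restricting to $1/(2\sqrt n)\le t\le1/\sqrt n$ gives $1/|\gamma|=O((6\sqrt n)^{q+1})$. Take $K^\chi_u=Y_u/\gamma$. ∎

Write $K^\chi_{u,i}$ for the key in block $i$. Put $\bar\chi=\min(\chi,n\tau)$. On $E_0$ this agrees with $\chi$ at every $X_{i,\ell}(x)$.

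**Lemma A.2.** *Let $\mathcal G$ be a set of at most $(md)^2$ rules of reach $\ell$, whose patterns are all contiguous, or are all skip patterns with $|S|\le q$. For fixed real coefficients $a=(a_r)$, put*
$$Z_i=\sum_{r\in\mathcal G}a_r\,s_{i,\ell,y_r}K^\chi_{u_r,i}.$$
*Then $\mathbb EZ_i^2\le2Q^2\|a\|_2^2$. Moreover, for each context $x$, word $y$ and level $\ell'$, with probability at least $1-(md)^{-10n}$,*
$$\frac1M\sum_{i=1}^Ms_{i,\ell',y}\,\bar\chi(X_{i,\ell'}(x))\,Z_i=\mathbf 1[\ell'=\ell]\sum_{r\in\mathcal G}a_r\mathbf 1[y_r=y,\ x\text{ matches }u_r]+\mathrm{err},\tag{2}$$
*where $|\mathrm{err}|\le\Pi\,\big(\|a\|_2/\sqrt M+\|a\|_1/M\big)$.*

*Proof.* Rules with different predicted words are uncorrelated because of the signs. For other pairs of distinct rules we use property 3. This gives
$$\mathbb EZ_i^2\le Q^2\|a\|_2^2+Q^2e^{-\tau^2}\|a\|_1^2\le2Q^2\|a\|_2^2.$$

The summands in (2) are independent and identically distributed. Because of the signs, rule $r$ contributes to their mean only if $\ell'=\ell$ and $y_r=y$. Also $\mathbb E|\chi(X_{i,\ell}(x))-\bar\chi(X_{i,\ell}(x))|\le\sqrt n\,e^{-\tau^2/2}$. By property 2, the mean differs from the main term by at most $2Q\sqrt n\,e^{-\tau^2/2}\|a\|_1\le\Pi\|a\|_1/M$.

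Each summand is bounded by $n\tau Q\|a\|_1$ and has second moment at most $2n^2\tau^2Q^2\|a\|_2^2$. Bernstein's inequality, with failure probability $(md)^{-10n}$, gives the stated error. ∎

*Proof of Proposition 4.4.* Choose owners as in Definition 3.3. Record a position $j$ of the owner in each rule, with $j=0$ for the predicted word. Put two rules in the same *group* if they have the same owner $w$, the same position $j$, the same reach $\ell$ and the same kind of pattern. Each group has at most $\kappa$ rules, and each word owns at most $2n^2$ groups.

For each group, form $Z_i$ with $a_r=\theta_r$. Let $\Delta$ be the sum over groups of the following perturbations, made in every block $i$.

- If $j=0$, take $\chi=\sigma$ and add $s_{i,\ell,w}Z_i/(\alpha\sqrt M)$ to the entry of $C$ in row $w$ and column $(+,i,\ell)$.
- If $j\ge1$, take $\chi=\sigma'$ and add $Z_i/(\alpha\sqrt M)$ to the entry of $B$ in row $(+,i,\ell-j+1)$ and column $w$.

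We compute $\langle\nabla F_y(p_0,x),\Delta\rangle$ on $E_0$. A group with $j=0$ contributes nothing unless $y=w$. In that case it contributes the left side of (2) with $\ell'=\ell$.

A group with $j\ge1$ contributes one term for each $j'$ with $x_{j'}=w$ and $\ell'=\ell-j+j'\le k$. Indeed, $A_0^{j'-1}$ moves the perturbation to level $\ell'$, and the resulting term is the left side of (2) for that level. Its main term vanishes unless $j'=j$. If $x_j\neq w$, then no rule of the group matches $x$.

In all cases, the main terms of a group add up to its share of $z_y(x)$. At most $2n^3$ terms occur in total, and each has $\|a\|_2\le\Theta\sqrt\kappa$ and $\|a\|_1\le\Theta\kappa$. Since $M\ge\Gamma\Theta^2\kappa/(2n\epsilon^2)$, the total error is at most $\Pi\,\Theta\sqrt{\kappa/M}\le\epsilon/8$.

Only the last $k$ words of $x$ matter. So we need (2) in at most $(md)^{n+3}$ instances, and a union bound covers them all.

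Finally, each coordinate of $\Delta$ receives contributions from at most $2n^2$ groups. By the Cauchy–Schwarz inequality and Lemma A.2, $\alpha^2\,\mathbb E\|\Delta\|^2\le4n^2Q^2\Theta^2R$. Markov's inequality gives the norm bound with probability at least $0.999$. Together with $E_0$, all these events hold with probability at least $0.995$. ∎

### A.2 On the context window during training

*Proof of Proposition 4.5.* We give an argument that also covers the RNN. A *masked product* of length $j$ is a matrix $AD_1AD_2\cdots AD_j$, where each $D_i$ is diagonal with entries in $\{0,1\}$. We use two facts about the initialization.

- Masked products of $A_0$ have operator norm at most 2, and vanish if their length is at least $k$.
- On $E_0$, the columns of $B_0$, the vector $b_0$ and the rows of $C_0$ have norm $(n\tau)^{O(1)}$.

Let $p$ be a *complex* weight vector within $\rho=1/(10n)$ of $p_0$, and write $A=A_0+E$. Expand a masked product of length $j\le k$. A term with $i$ factors $E$ has norm at most $2^{i+1}\rho^i$. So the product has norm at most $2(1+2\rho)^j<5/2$.

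For $j=k$ the term without $E$ vanishes, so the norm is at most $2(e^{1/5}-1)<1/2$. Cut a longer product into pieces of length $k$ and a remainder. Its norm is then at most $\frac52\,2^{-\lfloor j/k\rfloor}$, and these bounds sum over $j\ge0$ to $5k$.

With the ReLUs frozen, the vector of pre-activations is a sum of masked products, one of each length, applied to vectors $Be_{x_j}$ or $Be_{x_j}+b$. Hence each polynomial in the statement is bounded on the complex ball by some $V=(n\tau)^{O(1)}$, whatever the length of the context.

Now let $p$ be real with $\|p-p_0\|\le\rho/2$. Cauchy's estimates bound the first and second derivatives along any unit direction by $2V/\rho$ and $8V/\rho^2$. The Hessian is real and symmetric, so the second bound also holds for its operator norm. Take $G=8V/\rho^2$. ∎

### A.3 Proof of the main results for state space models

*Proof of Theorem 4.1.* Let $E_1$ be the event that $E_0$ and the conclusion of Proposition 4.4 hold. It has probability at least $0.995$, and we work on it. Put $\rho_0=T/\alpha$, which is at most $1/(20n)$.

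*The trajectory is short.* We have
$$\nabla L_t(p_t)=\sum_y\zeta_y\nabla F_y(p_t,x^{(t)}),\qquad\zeta=f_{p_t}(x^{(t)})-e_{y^{(t)}},\qquad\|\zeta\|_1\le2.$$
While $\|p_t-p_0\|\le\rho_0$, Proposition 4.5 gives $\|\nabla L_t(p_t)\|\le2\alpha G$. The next step then has length at most $2\alpha G\eta\le1/\alpha$. By induction, all iterates lie within $\rho_0$ of $p_0$. The condition on $T$ also gives $\|\Delta\|\le\rho_0$.

*No neuron switches.* Within this ball, each pre-activation moves by at most $G\rho_0$. Let $E_2$ be the event that $|X_{i,\ell}(x^{(t)})|>\sqrt M\,G\rho_0$ for all $i,\ell,t$. Each of these Gaussians has variance at least 1, so
$$\Pr[E_2\text{ fails}]\le m^{3/2}GT^2/\alpha\le0.001.\tag{3}$$
On $E_2$, each $F_y(\cdot,x^{(t)})/\alpha$ agrees throughout the ball with a single polynomial from Proposition 4.5.

*Comparison with the table.* Put $p^*=p_0+\Delta$, and omit the argument $x^{(t)}$. Since $F(p_0)=0$,
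$$\begin{aligned}F_y(p_t)-z_y-\langle\nabla F_y(p_t),p_t-p^*\rangle={}&\big[F_y(p_t)-F_y(p_0)-\langle\nabla F_y(p_t),p_t-p_0\rangle\big]\\&+\langle\nabla F_y(p_t)-\nabla F_y(p_0),\Delta\rangle\\&+\big[\langle\nabla F_y(p_0),\Delta\rangle-z_y\big].\end{aligned}$$
The first two terms are each at most $\alpha G\rho_0^2=GT^2/\alpha\le\epsilon/16$ in absolute value. The third is at most $\epsilon/8$.

Let $L^*_t$ be the loss of the table on example $t$. The loss is convex in the logits, so
$$L_t(p_t)-L_t^*\le\langle\zeta,F(p_t)-z\rangle\le\langle\nabla L_t(p_t),p_t-p^*\rangle+\epsilon/2.$$
Expanding $\|p_{t+1}-p^*\|^2$ and summing over $t$ gives
$$\sum_{t<T}\langle\nabla L_t(p_t),p_t-p^*\rangle\le\frac{\|\Delta\|^2}{2\eta}+2\eta\alpha^2G^2T\le\frac{\Gamma^{3/4}\Theta^2R}{2\epsilon}+\frac{2G^2\epsilon T}{\sqrt\Gamma}\le\frac{\epsilon T}2 .$$
The last two displays prove the theorem. ∎

*Proof of Corollary 4.2.* The event $E_1$ depends only on the initialization. By (3) and Markov's inequality, with probability at least $0.99$ over the initialization, $E_2$ fails with conditional probability at most $100m^{3/2}GT^2/\alpha$. Fix such an initialization in $E_1$.

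The bound on the trajectory did not use $E_2$. The logits are continuous and piecewise polynomial, so they are $\alpha G$-Lipschitz on the ball. Hence $L_t(p_t)\le\log d+2GT$ for every sample.

The failure of $E_2$ therefore adds at most $\epsilon$ to the expected average excess loss, which is thus at most $2\epsilon$. Example $t$ is independent of $p_t$, so $\mathbb E\,L_t(p_t)$ is the expected loss of $f_{p_t}$ on a fresh example. ∎

### A.4 Bounding the capacity of state space models

We use a consequence of Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995). A list of $J$ real polynomials of degree at most $D$ in $W\le J$ variables takes at most $(8eDJ/W)^W$ sign vectors in $\{-1,0,1\}^J$.

**Lemma A.3.** *There is an absolute constant $c_1$ with the following property. Let $|V|=v$, and list $J\ge c_1mnv\log(2m)$ triples $(u,y,y')\in V^k\times V\times V$. Consider all functions*
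$$F(u)=C\sigma\Big(b+\sum_{j=1}^k\omega_{j,u_j}\Big),\qquad\omega_{j,w}\in\mathbb R^m.$$
*Give the triples independent uniform signs. With probability at least $1-e^{-J/16}$, for every such $F$, the sign of $F_y(u)-F_{y'}(u)$ differs from the given sign on at least $J/4$ triples.*

On contexts of length $k$, every SSM has this form, whatever its embedding.

*Proof.* The differences depend on at most $W=2mnv$ real parameters. The $Jm$ pre-activations are linear in these parameters. Once their signs are fixed, the $J$ differences are quadratic. So the differences take at most
$$(8eJm/W)^W(16eJ/W)^W\le(16emJ/W)^{2W}$$
sign vectors. This is at most $e^{J/16}$ when $c_1$ is large. By Hoeffding's inequality, a fixed vector agrees with more than $3J/4$ random signs with probability at most $e^{-J/8}$. A union bound finishes the proof. ∎

*Proof of Theorem 4.3.* We first build a family of tables from any subset $\mathcal E\subseteq\mathcal R$. For each pattern $u$ in $\mathcal E$, split its predicted words into disjoint pairs $(y,y')$, leaving at most one word unused. If $u$ predicts only one word $y$, use the pair $(y,\emptyset)$. Let $J_u$ be the number of pairs for $u$, and put $J=\sum_uJ_u\ge|\mathcal E|/3$. Draw the context $u$ with probability $J_u/J$.

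Give each pair a sign $\beta$. The rule $(u,y)$ gets weight $\log d+\beta$. The rule $(u,y')$ gets weight $\log d$ if $y'\ne\emptyset$. The rule for $\emptyset$ gets weight $\log d$, and all other weights are zero. The softmax denominator at $u$ then lies between $J_ud$ and $2d+(e+1)J_ud\le6J_ud$.

The two probabilities in a pair therefore differ by at least $(1-1/e)/(6J_u)\ge1/(10J_u)$, in the direction given by $\beta$. A model that fails to order a fraction $\phi$ of the pairs correctly has average $L_1$ error at least $\phi/10$. By the inequalities of Pinsker and Jensen, its average divergence is at least $\phi^2/200$. This equals $1/3200$ when $\phi=1/4$.

(a) By Lemma 3.4 there is a set $V$ with $|\mathcal R(V)|>(\kappa-1)|V|$. Take $\mathcal E=\mathcal R(V)$, so that $J\ge\kappa|V|/6$. If $c'$ is small, Lemma A.3 applies to $V\cup\{\emptyset\}$ and the largest permitted $m$. It gives signs for which every SSM of at most this width has $\phi\ge1/4$.

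(b) Take $\mathcal E=\mathcal R$ and uniform random signs. Flipping one sign changes one logit at $u$ by $\pm2$, for a word of probability $\pi\le e/J_u$. The divergence between the two next-word distributions is
$$\log\big(1+\pi(e^{\pm2}-1)\big)\mp2\pi\le5\pi.$$
So the divergence between the two laws of one example is at most $14/J$. For at most $R/100$ examples it is below $1/2$, and the total variation distance is then at most $1/2$.

Every algorithm thus misorders each pair with probability at least $1/4$. Hence $\mathbb E\phi\ge1/4$ and $\mathbb E\phi^2\ge1/16$, and some choice of signs gives the claim. ∎

*Proof of Proposition 5.3.* Assign each rule to its most recent index word. A Chernoff bound gives load at most $2v^{\mu-1}$ with high probability.

For each $a\in\{0,1\}^k$, take a nilpotent block of size $k$ whose last neuron computes
$$\sigma\Big(\sum_{j=1}^k\mathbf 1[\xi_{x_j}=a_j]-(k-1)\Big).$$
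This is the indicator that the secret bits of the context equal $a$. Connecting it to the label $\varphi(a)$ with a large weight gives arbitrarily small loss.

Now suppose the algorithm in the statement exists. Run it on the given labels, and accept if it returns an SSM of the stated width that orders the two label words correctly on more than $3/4$ of the tuples. This test takes polynomial time.

A misordered tuple has loss at least $\log2$, and $1/10<(\log2)/4$. So the test accepts the labels $\varphi(\xi_{u_1},\dots,\xi_{u_k})$ with probability at least $1/2$. By Lemma A.3 with $J=v^\mu$, it accepts uniform labels with probability $o(1)$. This contradicts Assumption 5.2. ∎

### A.5 Extensions to RNNs

*Proof of Theorem 4.6.* (a) On $E_0$, every carrier has pre-activation at least $\tau/\sqrt M$ at all times. After a sequence $x$ of length at least $\ell$, the carrier at $(i,\ell)$ therefore holds
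$$\Big(\sum_{j\le\ell}g_{i,\ell-j+1,x_j}+2\tau\ell\Big)\Big/\sqrt M,$$
and the probes hold $\sigma(X_{i,\ell}(x))/\sqrt M$. The initial logits are zero.

A masked product of $A_0$ of positive length sends each probe to zero. It sends distinct carriers to sums over disjoint sets of at most three neurons. So its norm is at most $\sqrt3$, and it vanishes when its length is at least $k$. Hence Proposition 4.5 holds, with each ReLU frozen separately at each time.

In Section A.3, extend $E_2$ to the probe pre-activations at all positions of all contexts, of which there are at most $N$. Each contains an independent Gaussian bias, so (3) holds with $NT$ in place of $T^2$. Carriers do not switch, because $G\rho_0<\tau/\sqrt M$. The rest of Section A.3 is unchanged, so it remains to prove Proposition 4.4 for the RNN.

*Owners.* Write a rule with a nonempty pattern as a triple $(u',w,y)$. Here $w$ is the most recent word, and the *prefix* $u'$ is the rest of the pattern, which may be empty. Treat prefixes, most recent words and predicted words as three disjoint kinds of vertex.

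Any $v$ vertices span at most $\min(R,v^3)\le vR^{2/3}$ rules. By Hall's theorem, each rule can be assigned to one of its vertices so that no vertex owns more than $\lceil R^{2/3}\rceil$ rules. Assign each rule with an empty pattern to its predicted word. Every vertex then owns at most $\kappa'=3R^{2/3}$ rules.

*Rules owned by words.* We use the probes $(+,i,\ell)$ with $i\le M$. Rules owned by their predicted word are stored in $C$ as before. For a group of reach $\ell$ owned by its most recent word $w$, take $\chi=\sigma'$ and add $Z_i/(\alpha\sqrt M)$ to the weight from $w$ to $(+,i,\ell)$.

Probes have no outgoing weights in $A_0$. So, to first order, only the perturbation of a probe at the final position affects the logits. Each group therefore contributes at most one instance of (2), with $\ell'=\ell$. The earlier estimates apply with $\kappa'$ in place of $\kappa$.

*Rules owned by prefixes.* Put all such rules of reach $\ell$ into one group $\mathcal G$, and let $\ell^-=\max(\ell-1,1)$. For $i\le M<i'\le2M$, add
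$$\frac1{\alpha M}\sum_{r\in\mathcal G}\theta_r\,s_{i,\ell,y_r}\,K^{\sigma'}_{u_r,i}\,K^{\sigma}_{u'_r,i'}$$
to the entry of $A$ from probe $(+,i',\ell^-)$ to probe $(+,i,\ell)$.

Let $x'$ be $x$ without its most recent word. On $E_0$, the first-order effect on $F_y(x)$ is the left side of (2), with $\chi=\sigma'$, $\ell'=\ell$ and
$$a_r=\theta_r\cdot\frac1M\sum_{i'=M+1}^{2M}\bar\sigma(X_{i',\ell^-}(x'))\,K^\sigma_{u'_r,i'}.$$
Apply Lemma A.2 to single rules in the blocks $i'>M$. With a union bound, it gives
$$\big|a_r-\theta_r\mathbf 1[x'\text{ matches }u_r']\big|\le\Pi\,\Theta/\sqrt M$$
for all $r$ and $x$.

The rules of $\mathcal G$ whose prefix matches $x'$ have the same owner, so there are at most $\kappa'$ of them. Since $M\ge R^{2/3}$,
$$\|a\|_2\le\Pi\,\Theta\big(\sqrt{\kappa'}+\sqrt{R/M}\big)\le\Pi\,\Theta R^{1/3},\qquad\|a\|_1\le\Pi\,\Theta\big(\kappa'+R/\sqrt M\big)\le\Pi\,\Theta R^{2/3}.$$

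The coefficients $a_r$ are independent of the blocks $i\le M$, so we may apply Lemma A.2 conditionally on them. At most one rule of $\mathcal G$ appears in the main term. Summing over all groups, the total error is at most $\Pi\,\Theta\sqrt{R^{2/3}/M}\le\epsilon/8$, and the union bound works as before.

For the norm, apply the second-moment bound of Lemma A.2 conditionally on block $i'$. Each of the $M^2$ new entries has mean square at most $2Q^4\Theta^2|\mathcal G|/(\alpha M)^2$. Hence $\alpha^2\,\mathbb E\|\Delta\|^2\le\Pi\,\Theta^2R$, and Markov's inequality completes the proof of (a).

(b) Choose a set $V$ of $v$ words other than $\emptyset$, and fix the oldest $n-3$ words of the pattern. Take all $v^3$ rules whose two most recent words and predicted word lie in $V$.

On these contexts of length $k$, the logits of any RNN have the form $C\sigma(b+\omega_{1,x_1}+\omega_{2,x_2})$. Here $\omega_{1,x_1}=Be_{x_1}$, and $\omega_{2,x_2}$ is $A$ times the previous hidden state. The construction in the proof of Theorem 4.3 gives $J\ge v^3/3$ pairs. If $c'$ is small and $m\log(2m)\le c'v^2$, then Lemma A.3 applies with two context positions and gives the claim. ∎
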